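# Active Coupling Constraints Can Make Exact Equilibrium Seeking Differentially Private in Large Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known distributed algorithms that combine differential privacy with exact convergence protect only changes that do not move the equilibrium. We show that an active coupling constraint can remove this restriction, provided that any generalized Nash equilibrium (GNE) is acceptable. For aggregative games with $m\ge C\epsilon^{-2}\ln^4(m/\delta)$ players in which neighbors share secret keys, we give a fully distributed algorithm that is $(\epsilon,\delta)$-differentially private over the infinite horizon. Adjacency allows arbitrary replacement of one player's cost and strategy set, subject to standard boundedness, Lipschitz and monotonicity conditions. The adversary reads every message and colludes with up to $t$ players that do not disconnect the network. Suppose that the game is strongly monotone, that its variational GNE is nondegenerate, and that in every direction enough players respond smoothly to the prices of the active constraints. Then every run converges geometrically to an exact GNE within $O(\ln^2(m/\delta)/(\epsilon\sqrt m))$ of the variational one. This distance is optimal up to the logarithmic factor when $t$ is proportional to $m$ and $\delta\le\epsilon/30$. For interior equilibria of large random quadratic games, we determine the critical fraction of colluders. It is zero without an active constraint, and it is one if a single constraint is active and the Hessians have a density.

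## I. Introduction

Firms that sell into capacity-limited markets, or vehicles that charge on a common feeder, play an aggregative game with coupling constraints. Its solutions are the generalized Nash equilibria (GNEs) [2], and players can find them by communicating with neighbors only [3]. The messages, however, carry information about costs that competitors should not learn.

Differential privacy (DP) has been brought to this setting in two ways. The first protects changes that move the solution and accepts an error. It includes noisy equilibrium seeking [4], payoff perturbation [5], and jointly private algorithms for large games and allocation problems [6]–[8]. The second keeps exact convergence and narrows the adjacency relation. Wang [1] takes this route for GNE seeking, requiring adjacent costs to behave identically near the equilibrium. Similar requirements appear in [9] and in the recent work [10]. The exact masking scheme of [11] gives a different guarantee: it hides which honest player holds which cost.

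The narrow relation leaves unprotected whatever affects the outcome. Encryption cannot repair this, because an exact equilibrium can itself tell one player about another (Theorem 5). Indeed, [1] argues that adjacent games must have the same limit, and it regards coupling constraints as a further source of leakage.

This paper shows that coupling constraints offer a way out. Most algorithms seek the *variational* GNE, at which all players face the same multiplier. When a constraint is active, player-specific multipliers typically give a continuum of other GNEs [12], [13]. Our algorithm first publishes a noisy estimate of the equilibrium aggregate. The players then adjust private, randomized multipliers until the true aggregate equals that estimate. The privacy noise therefore selects an equilibrium and leaves no equilibrium error.

We obtain four results.

1. We give a distributed method that steers an average of private smooth maps exactly to a nearby public target. It has a finite privacy budget if the number of agents is large and the honest agents' Jacobians robustly span the space (Theorems 1 and 2).
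2. With pairwise keys and $m\ge C\epsilon^{-2}\ln^4(m/\delta)$ players, we give a GNE seeking algorithm that is $(\epsilon,\delta)$-DP for all games satisfying Assumption 1 and converges exactly on the regular games of Definition 2 (Theorems 3 and 4). We know of no earlier algorithm that is exact and allows arbitrary replacement of a player.
3. For interior equilibria of quadratic games, we show that an active constraint and a non-variational limit are necessary. So are keys, unless the active constraints have full column rank. For large random quadratic games we obtain the sharp collusion threshold (Theorem 5 and Corollary 1).
4. When a fixed fraction of the players colludes and $\delta\le\epsilon/30$, our distance from the variational GNE is optimal up to a factor $O(\ln^2(m/\delta))$ (Theorem 6).

Several ingredients are borrowed. Pairwise masks come from [14], distributed noise generation from [15], and geometrically decaying noise from [16]. Our change of variables is related to objective perturbation [17]. The idea that agreement near the limit keeps the budget finite comes from [1], [9]; there the agreement is assumed, whereas here randomization creates it. Yin, Hong and Elia [18] reach non-variational GNEs by keeping multipliers local and note a privacy benefit, but they exchange decisions openly and give no DP guarantee. No theorem of [1] is used.

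Sec. II sets up the problem. Sec. III develops the steering method. Sec. IV states the GNE algorithm, and Secs. V and VI prove its convergence and privacy. Sec. VII proves the lower bounds, Sec. VIII treats Nash–Cournot games, and Sec. IX concludes.

**Notations:** We write $[m]=\{1,\dots,m\}$ and $\bar x=\frac1m\sum_ix_i$. The symbol $\|\cdot\|$ is the Euclidean or induced norm, $\Pi$ is Euclidean projection, and $D$ is the Jacobian. For $A\subseteq[n]$, the matrix $G_A$ consists of the rows of $G$ indexed by $A$, and vectors in $\mathbb R^A$ are padded with zeros when needed. For probability laws, $\mathbb P\preceq_{\epsilon,\delta}\mathbb P'$ means $\mathbb P(\mathcal S)\le e^\epsilon\mathbb P'(\mathcal S)+\delta$ for every event $\mathcal S$.

## II. Problem Formulation and Preliminaries

### A. On GNE Seeking

Player $i\in[m]$ has a private *type* $(\Omega_i,J_i)$ and solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\bar x)\quad\text{s.t.}\quad G\bar x\le h. \tag{1}$$
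A GNE is a profile that solves all $m$ problems simultaneously. The nonzero matrix $G\in\mathbb R^{n\times d}$ and the vector $h$ are public. So are constants $\mu>0$, $L\ge\max\{1,\mu,\|G\|/\mu\}$ and $r,\kappa\in(0,1)$. Put $F_i(x,\sigma)=\nabla_1J_i(x,\sigma)+\frac1m\nabla_2J_i(x,\sigma)$. All games below satisfy the following assumption.

**Assumption 1.** Each $\Omega_i$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$. Each $J_i$ is continuously differentiable, and $J_i(x_i,\bar x)$ is convex in $x_i$ for fixed $x_{-i}$. The map $F_i$ is $L$-Lipschitz on $\Omega_i\times\mathbb R^d$ and $\mu$-strongly monotone on $\Omega_i$ in its first argument.

**Remark 1.** The constraint $\sum_iC_ix_i\le\sum_ic_i$ of [1] takes the form (1) after appending $C_ix_i-c_i$ to $x_i$ and rescaling. Then $C_i$ and $c_i$ are part of $\Omega_i$, so they are protected too. All conditions are then read in the enlarged space.

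The *response* $X_i(\sigma,\lambda)$ is the unique $x\in\Omega_i$ with $\langle F_i(x,\sigma)+G^\top\lambda,\tilde x-x\rangle\ge0$ for all $\tilde x\in\Omega_i$. Adding two such inequalities gives
$$\|X_i(\sigma,\lambda)-X_i(\sigma',\lambda')\|\le\tfrac L\mu\|\sigma-\sigma'\|+L\|\lambda-\lambda'\|, \tag{2}$$
$$-\langle X_i(\sigma,\lambda)-X_i(\sigma,\lambda'),G^\top(\lambda-\lambda')\rangle\ge\mu\|X_i(\sigma,\lambda)-X_i(\sigma,\lambda')\|^2. \tag{3}$$

**Lemma 1.** *If $G\bar x\le h$ and, for every $i$, $x_i=X_i(\bar x,\lambda_i)$ with $\lambda_i\ge0$ and $\lambda_i^\top(h-G\bar x)=0$, then $x$ is a GNE.*

*Proof.* A feasible deviation $\tilde x_i$ has $\lambda_i^\top G(\tilde x_i-x_i)\le0$. Hence $\langle F_i(x_i,\bar x),\tilde x_i-x_i\rangle\ge0$, and convexity gives optimality. ∎

The GNE is *variational* if the $\lambda_i$ can be taken equal.

**Definition 1.** Let $\lambda$ have support $A$. Player $i$ is *flexible* at $(\sigma,\lambda)$ if the map $\xi\mapsto X_i(\sigma,\lambda+\xi)$ has an $L$-Lipschitz Jacobian on $\{\xi\in\mathbb R^A:\|\xi\|<r\}$. In that case $V_i$ denotes the Jacobian at $\xi=0$. Otherwise $V_i=0$.

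**Definition 2.** A game is *$t$-regular* if:

- **(R1)** The map $x\mapsto\mathrm{col}(F_i(x_i,\bar x))_{i\in[m]}$ is $\mu$-strongly monotone on $\prod_i\Omega_i$.
- **(R2)** There is a variational GNE $x^*$ with multiplier $\lambda^*$ whose support $A^*$ indexes linearly independent rows of $G$. The entries of $\lambda^*$ on $A^*$ lie in $[3r,L]$. The entries of $h-G\bar x^*$ outside $A^*$ are at least $r$.
- **(R3)** At every $(\sigma,\lambda)$ within distance $r$ of $(\bar x^*,\lambda^*)$ such that $\lambda$ has support $A^*$, and for every unit vector $u\in\mathbb R^d$, at least $t+\kappa m$ players satisfy $\|V_i^\top u\|\ge\kappa$.

Conditions (R1) and (R2) are the usual monotonicity and nondegeneracy conditions. Condition (R3) says that, after any $t$ players are removed, the multipliers of the others can still move the aggregate in every direction. It forces $A^*\ne\emptyset$. One active constraint can suffice for any $d$, because different players respond to it in different directions.

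### B. On Differential Privacy

Players communicate over a connected undirected graph. The endpoints of each edge share a stream of independent secret keys. A coalition $T\subset[m]$ is *allowed* if $|T|\le t$ and the other players induce a connected graph. Its members follow the algorithm. Its *view* consists of their types, random draws, keys and outputs, together with every message ever sent on any edge. The case $T=\emptyset$ is the eavesdropper of [1].

**Definition 3.** Two games are *adjacent at $i$* if they differ only in the type of player $i$. An algorithm is *$(\epsilon,\delta)$-DP against $T$* if the laws of the view satisfy $\mathbb P\preceq_{\epsilon,\delta}\mathbb P'$ for all games adjacent at some $i\notin T$.

Fix $\epsilon\in(0,1]$, $\delta\in(0,\frac13]$ and $t\le(1-\kappa)m$, and put
$$\ell=\ln\frac m\delta,\qquad b=3\sqrt\ell,\qquad s=\frac{C_s\ell^{3/2}}{\epsilon m},\qquad \eta=sb\sqrt{\frac m\kappa}=\frac{3C_s}{\sqrt\kappa}\cdot\frac{\ell^2}{\epsilon\sqrt m}.$$
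Through Sec. VI we assume
$$m\ge C_0\,\ell^4/\epsilon^2. \tag{4}$$
The letters $c,C$ denote positive constants that depend only on $G,\mu,L,r,\kappa$ and may change between occurrences. The design constants $C_N,C_s,M,C_R,C_0\ge1$ are of the same kind and are chosen large in that order. Since $C_0$ is chosen last, we may take $\eta$ as small, and $m$ and $\ell$ as large, as needed. Note that $1/m\le s\le\eta$.

All communication uses a subroutine $\mathrm{Avg}(v;s',b')$, where player $i$ holds a vector $v_i$ with entries in $[-1,1]$:

1. Player $i$ draws a standard Gaussian vector, clips its entries to $[-b',b']$, multiplies it by $s'\sqrt{m/\kappa}$, and adds it to $v_i$. Call the result $w_i$.
2. Neighbors take fresh keys $K_{ij}=-K_{ji}$, whose entries are uniform modulo $4m(1+s'b'\sqrt{m/\kappa})$. Player $i$ publishes $w_i+\sum_jK_{ij}$ modulo this number.
3. The published vectors are relayed through the graph. The keys cancel in the sum, and the modulus is large enough for every player to recover the output $\bar w$.

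Every entry of $\bar w-\bar v$ is at most $s'b'\sqrt{m/\kappa}$ in absolute value. For $(s',b')=(s,b)$, this bound is $\eta$.

The *reduced view* of $T$ consists of its members' types and Gaussian draws and the outputs of all calls.

**Lemma 2.** *The view of an allowed coalition can be simulated from its reduced view, without knowing the other types.*

*Proof.* Let $H=[m]\setminus T$. Since $H$ is connected, the map from the keys inside $H$ to the masks $(\sum_{j\in H}K_{ij})_{i\in H}$ is a homomorphism onto the zero-sum subgroup. Given all the $w_i$ and the keys known to $T$, the vectors published by $H$ are therefore uniform subject to their sum, independently across calls. That sum is determined by the output and the data of $T$. The keys known to $T$ are independent of the reduced view and can be sampled directly. ∎

It thus suffices to prove DP for reduced views. We use the following form of Gaussian composition.

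**Lemma 3.** *Let $|T|\le t$. Consider finitely or infinitely many calls $\mathrm{Avg}(\cdot\,;s_k,b_k)$ whose inputs are computed from earlier outputs by one of two rules, $v^k$ or $v'^k$. Suppose that the probability of any clipping is at most $\delta/m$. Suppose also that, on the outputs of every run under the first rule,*
$$\sum_k\frac{\|\bar v^k-\bar v'^k\|^2}{s_k^2}\le\frac{\epsilon^2}{32\ell}. \tag{5}$$
*Then the joint laws of the outputs and the draws of $T$ satisfy $\mathbb P\preceq_{\epsilon/3,\,5\delta/m}\mathbb P'$.*

*Proof.* Let $\tilde{\mathbb P},\tilde{\mathbb P}'$ be the laws when the outputs are the averages with unclipped noise. At least $\kappa m$ players lie outside $T$, so their noise in output $k$ is $N(0,\tilde s_k^2I)$ with $\tilde s_k\ge s_k$.

Under $\tilde{\mathbb P}$, the log-likelihood ratio after call $k$ is $\mathcal M_k+\mathcal Q_k/2$, where $\mathcal Q_k=\sum_{j\le k}\|\bar v^j-\bar v'^j\|^2/\tilde s_j^2$ and $\exp(\zeta\mathcal M_k-\zeta^2\mathcal Q_k/2)$ is a martingale for every $\zeta$. Take $\zeta=8\ell/\epsilon$. By the maximal inequality, this martingale stays below $e^\ell$ except with probability $\delta/m$. Also, (5) fails with probability at most $\delta/m$. Outside these two events, $\mathcal M_k\le\epsilon/4$ for all $k$.

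Hence the event $\mathcal E$ that the log-likelihood ratio never exceeds $\epsilon/3$ has probability at least $1-2\delta/m$. The inequality $\tilde{\mathbb P}(\mathcal S\cap\mathcal E)\le e^{\epsilon/3}\tilde{\mathbb P}'(\mathcal S)$ holds for events depending on finitely many calls, and so for all events by the monotone class theorem. Restoring clipping on both sides costs at most $(1+e^{1/3})\delta/m$. ∎

## III. Differentially-private Aggregate Steering

The core of the GNE algorithm solves the following problem. Agent $j$ holds a private map $f_j$ from $\{\xi\in\mathbb R^a:\|\xi\|<r\}$, where $1\le a\le n$, into the unit ball of $\mathbb R^d$. Its Jacobian is bounded by $L$ and is $L$-Lipschitz. We call such maps *admissible* and write $V_j=Df_j(0)$. Given a public target $\hat\sigma$, the agents seek inputs $\xi_j$ with $\frac1m\sum_jf_j(\xi_j)=\hat\sigma$. Put $\gamma=\kappa^3/4$.

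**Assumption 2.** We have $\|\frac1m\sum_jf_j(0)-\hat\sigma\|\le M\eta$. Moreover, $\sum_{j\in H_0}V_jV_j^\top\succeq\gamma mI$ for every set $H_0$ of at least $m-t-1$ agents.

---

**Algorithm 1: Private steering to an exact target**

Parameters: $\tau=s\sqrt m$, $q=1-\gamma/(4L^2)$, and the closed ball $\mathcal B\subset\mathbb R^d$ of radius $R=C_R\eta$ about $0$.

Agent $j$ draws a private standard Gaussian matrix $W_j\in\mathbb R^{a\times(d+1)}$, clips its entries to $[-b,b]$, and defines
$$\xi_j(y)=V_j^\top y+\tau W_j\,\mathrm{col}(1,y).$$
Set $y^0=0$. **For** $k=0,1,\dots$ **do**

a) Agent $j$ computes $x_j^k=f_j(\xi_j(y^k))$.

b) All agents compute
$$y^{k+1}=\Pi_{\mathcal B}\Big[y^k-L^{-2}\big(\mathrm{Avg}(x^k;sq^k,b\sqrt{k+1})-\hat\sigma\big)\Big].$$

---

**Remark 2.** The algorithm seeks the zero of
$$g(y)=\frac1m\sum_jf_j(\xi_j(y))-\hat\sigma.$$
Because the noise vanishes, an observer may learn both this zero and the Jacobian of $g$ there. The first columns of the $W_j$ randomize the zero, and the other columns randomize the Jacobian. What remains of $g$ is of second order, and the decaying noise hides it.

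### A. Convergence Analysis

**Theorem 1.** *Under Assumption 2, on every run $g$ has a unique zero $y^*$ in $\mathcal B$. Moreover, $\|y^*\|\le R/2$, the matrix $Dg(y^*)$ is invertible, $\|\xi_j(y)\|\le C\eta$ on $\mathcal B$, and*
$$\|y^k-y^*\|\le C\eta\sqrt{k+1}\,q^k. \tag{6}$$
*The same holds after any one map is replaced by another admissible map.*

*Proof.* With or without the replacement, $\|\frac1m\sum_jf_j(0)-\hat\sigma\|\le(M+2)\eta$, and the spectrum of $\frac1m\sum_jV_jV_j^\top$ lies in $[\gamma,L^2]$. Since $\tau b\le\eta$, we have $\tau\|W_j\|\le C\eta$. Thus $\|g(0)\|\le C\eta$ with $C$ independent of $C_R$. Choose $C_R$ so that $\|g(0)\|\le\gamma R/4$.

On $\mathcal B$ we have $\|\xi_j(y)\|\le C\eta<r$ and
$$\Big\|Dg(y)-\frac1m\sum_jV_jV_j^\top\Big\|\le C\eta\le\frac\gamma2 .$$
So $Dg$ is invertible, and $y\mapsto y-L^{-2}g(y)$ has Lipschitz constant at most $q_0=1-\gamma/(2L^2)$ on $\mathcal B$. It maps the ball of radius $R/2$ into itself, which gives the claims about $y^*$. Finally,
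$$\|y^{k+1}-y^*\|\le q_0\|y^k-y^*\|+C\eta\sqrt{k+1}\,q^k .$$
Since $q_0<q$, summing this recursion gives (6). ∎

### B. Differential-privacy Analysis

**Theorem 2.** *Let $(f_j)$ satisfy Assumption 2, let $|T|\le t$, and replace the map of one agent $i\notin T$ by any admissible map. The laws of the reduced view of Algorithm 1 before and after the replacement satisfy $\mathbb P\preceq_{2\epsilon/3,\,6\delta/m}\mathbb P'$.*

*Proof.* Primes refer to the instance after the replacement.

*Step 1: Splitting the randomness.* Let $H_0=[m]\setminus(T\cup\{i\})$ and $S=\sum_{j\in H_0}V_jV_j^\top$. Then $\gamma mI\preceq S\preceq L^2mI$. Taking the $W_j$ before clipping, define
$$Y=\tau S^{-1}\sum_{j\in H_0}V_jW_j,\qquad \tilde W_j=\begin{cases}W_j-V_j^\top Y/\tau,&j\in H_0,\\ W_j,&j\notin H_0.\end{cases}$$
This is an orthogonal decomposition of a standard Gaussian vector, and it is the same in both instances. Hence $Y$ is independent of $\tilde W$, the entries of $\tilde W$ have variance at most one, and $Y$ has density
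$$p(Y)\propto\exp\big(-\mathrm{tr}(Y^\top SY)/(2ms^2)\big).$$
The entries of $Y$ have variance at most $s^2/\gamma$. Gaussian tail bounds show that, except with probability $\delta/m$, all entries of $\tilde W$ lie in $[-0.9b,0.9b]$ and $Y$ lies in
$$\mathcal Y_0=\{Y:\|Y\|\le(d+1)sb/\sqrt\gamma\}.$$

Fix such a $\tilde W$. This also fixes the matrices drawn by $T$. In neither instance is any $W_j$ clipped when $Y$ lies in the larger open set
$$\mathcal Y=\{Y:\|Y\|<sb\sqrt m/(10L)\}.$$

*Step 2: An implicit function.* Put $\tilde\xi_j(y)=V_j^\top y+\tau\tilde W_j\,\mathrm{col}(1,y)$ and
$$\Phi(y,v)=\frac1m\sum_{j\in H_0}f_j\big(\tilde\xi_j(y)+V_j^\top v\big)+\frac1m\sum_{j\notin H_0}f_j\big(\tilde\xi_j(y)\big)-\hat\sigma .$$
Write $Y=[z\ \ Z]$ with $z\in\mathbb R^d$ and $Z\in\mathbb R^{d\times d}$. For $Y\in\mathcal Y$ and $y\in\mathcal B$, we have $\|z+Zy\|\le\eta$ and
$$g(y)=\Phi(y,z+Zy). \tag{7}$$

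On $\mathcal B$ we have $\|\Phi(y,0)\|\le C\eta$. Choose a constant $C_1\ge1$ such that this bound is at most $\gamma C_1\eta/4$ in both instances. On the domain $y\in\mathcal B$, $\|v\|\le C_1\eta$, the Jacobian $D\Phi$ is bounded by $C$ and is $C$-Lipschitz, and $\|\partial_v\Phi-S/m\|\le C\eta\le\gamma/2$. The same holds for $\Phi'$. Only the $i$th summand differs between the instances, so
$$\|\Phi-\Phi'\|+\|D\Phi-D\Phi'\|\le C/m. \tag{8}$$

By the contraction argument of Theorem 1, $\Phi(y,\cdot)$ has a unique zero $\phi(y)$ in this domain, and $\|\phi(y)\|\le C_1\eta/2$. Let $B(y)=\partial_v\Phi(y,\phi(y))$, so that $\|B(y)^{-1}\|\le2/\gamma$. By the implicit function theorem, $\phi$ is $C^1$ with $D\phi=-B^{-1}\partial_y\Phi$.

The map $\Phi(y,\cdot)$ is $\gamma/2$-strongly monotone, so (8) gives $\|\phi-\phi'\|\le C/m$. Using (8) again, together with the Lipschitz bound on $D\Phi$, we obtain
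$$\|\phi-\phi'\|+\|D\phi-D\phi'\|+\|B-B'\|\le C/m. \tag{9}$$

*Step 3: The law of the zero and its Jacobian.* For $Y\in\mathcal Y$, let $y$ be the zero of $g$ and let $\Gamma=Dg(y)$. By (7), we have $z+Zy=\phi(y)$ and $\Gamma=B(y)(Z-D\phi(y))$. Thus $Y=\Upsilon(y,\Gamma)$, where $\Upsilon$ is defined for $\|y\|<R$ and all $\Gamma$ by
$$Z=D\phi(y)+B(y)^{-1}\Gamma,\qquad z=\phi(y)-Zy. \tag{10}$$
Conversely, if $\Upsilon(y,\Gamma)\in\mathcal Y$, then the corresponding $g$ has its unique zero at $y$, with Jacobian $\Gamma$. So $Y\mapsto(y,\Gamma)$ is a bijection from $\mathcal Y$ onto $\Upsilon^{-1}(\mathcal Y)$.

We change variables in two steps. For fixed $Z$, the substitution $z=\phi(y)-Zy$ is a $C^1$ bijection onto the corresponding section of $\mathcal Y$. Its absolute Jacobian determinant is $|\det(Z-D\phi(y))|=|\det\Gamma|/|\det B(y)|>0$. After applying Fubini's theorem, for fixed $y$, the affine substitution of $\Gamma$ for $Z$ contributes $|\det B(y)|^{-d}$. Therefore, on the event $Y\in\mathcal Y$, the pair $(y,\Gamma)$ has density
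$$\pi(y,\Gamma)=p(\Upsilon(y,\Gamma))\,|\det\Gamma|\,|\det B(y)|^{-(d+1)} .$$

Let $\mathcal D_0=\Upsilon^{-1}(\mathcal Y_0)$ and take $(y,\Gamma)\in\mathcal D_0$. Put $Y=\Upsilon(y,\Gamma)$ and $Y'=\Upsilon'(y,\Gamma)$. Since $\|\Gamma\|\le C$, (9) and (10) give
$$\|Y-Y'\|\le C/m. \tag{11}$$
In particular, $\|Y'\|\le Csb$ and so $Y'\in\mathcal Y$. The factor $|\det\Gamma|$ cancels in the ratio of the two densities, and we obtain
$$\ln\frac{\pi(y,\Gamma)}{\pi'(y,\Gamma)}\le C\,\frac{\|Y-Y'\|(\|Y\|+\|Y'\|)}{s^2}+\frac Cm\le\frac{Cb}{ms}+\frac Cm\le\frac{C\epsilon}{\ell}\le\frac\epsilon3. \tag{12}$$

*Step 4: The iterations, given the zero and its Jacobian.* Let $g$ and $g'$ correspond to $Y$ and $Y'$ above. They have the same zero $y^*$ and the same Jacobian there. Their Jacobians are $C$-Lipschitz on $\mathcal B$, and by (7), (8) and (11) they differ by at most $C/m$. Integrating from $y^*$ gives
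$$\|g(y)-g'(y)\|\le C\|y-y^*\|\min\{1/m,\|y-y^*\|\},\qquad y\in\mathcal B .$$
Now use (6) and $\eta^2/s^2=9m\ell/\kappa$. Along every run of the first instance,
$$\sum_k\frac{\|g(y^k)-g'(y^k)\|^2}{s^2q^{2k}}\le Cm\ell\sum_k(k+1)\min\{m^{-2},(k+1)q^{2k}\}\le\frac{C\ell^3}m .$$
The last bound follows by splitting the sum where $q^k$ falls below $m^{-2}$. By (4), condition (5) holds.

The clipping probability is at most $2md\sum_ke^{-b^2(k+1)/2}\le\delta/m$. So, by Lemma 3, the conditional laws of the reduced view given $\tilde W$ and $(y,\Gamma)\in\mathcal D_0$ satisfy
$$\mathbb P_{y,\Gamma}\preceq_{\epsilon/3,\,5\delta/m}\mathbb P'_{y,\Gamma}. \tag{13}$$

*Step 5: Averaging.* By (12) and (13), every event $\mathcal S$ satisfies
$$\int_{\mathcal D_0}\mathbb P_{y,\Gamma}(\mathcal S)\,\pi\le\frac{5\delta}m+e^{2\epsilon/3}\int_{\mathcal D_0}\mathbb P'_{y,\Gamma}(\mathcal S)\,\pi'\le\frac{5\delta}m+e^{2\epsilon/3}\,\mathbb P'(\mathcal S\mid\tilde W).$$
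Integrate over $\tilde W$ and add the exceptional probability from Step 1. ∎

## IV. Differentially-private GNE Seeking

Algorithm 2 computes an approximate variational GNE, privately tests Assumption 2, and then runs Algorithm 1 on the players' multipliers. The test makes the privacy guarantee independent of whether the game is regular.

---

**Algorithm 2: Private seeking of an exact GNE**

Parameters: $N=\lceil C_N\ln m\rceil$, $\alpha_x=\mu/(2L^2)$, $\alpha_\lambda=\mu/(2\|G\|^2)$, and a fixed finite $\kappa/(4L)$-net $\mathcal U$ of the unit sphere.

**Stage 1.** Set $x_i=\Pi_{\Omega_i}[0]$ and $\lambda=0$. Repeat a) and b) $N$ times.

a) Repeat $N$ times: set $\sigma=\mathrm{Avg}(x;s,b)$, then $x_i\leftarrow\Pi_{\Omega_i}[x_i-\alpha_x(F_i(x_i,\sigma)+G^\top\lambda)]$.

b) Set $\sigma=\mathrm{Avg}(x;s,b)$, then $\lambda\leftarrow\Pi_{[0,L]^n}[\lambda+\alpha_\lambda(G\sigma-h)]$.

**Stage 2.**

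a) Let $A$ index the entries of $\lambda$ that are at least $2r$. Obtain $\hat\lambda$ from $\lambda$ by setting the other entries to zero. Let $\hat\sigma$ be the projection of $\sigma$ onto $\{v:G_Av=h_A\}$. Stop if $A$ or this set is empty, or if $G\hat\sigma\not\le h$.

b) Player $i$ sets $f_i(\xi)=X_i(\hat\sigma,\hat\lambda+\xi)$ for $\xi\in\mathbb R^A$ if it is flexible at $(\hat\sigma,\hat\lambda)$, and $f_i\equiv X_i(\hat\sigma,\hat\lambda)$ otherwise.

c) Apply $\mathrm{Avg}(\cdot\,;s,b)$ to the vectors $f_i(0)$ and to the indicators $\mathbf 1\{\|V_i^\top u\|\ge\kappa\}$, $u\in\mathcal U$. Stop unless the first output is within $(M-\sqrt d)\eta$ of $\hat\sigma$ and all the others are at least $t/m+3\kappa/4$.

**Stage 3.** Run Algorithm 1 with the maps $f_i$ and the target $\hat\sigma$. Its iterates $x_i^k$ are the decisions, and $\hat\sigma$ is every player's estimate of the aggregate.

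---

**Remark 3.** If the algorithm stops, the players keep their Stage 1 decisions. Local computations are assumed exact. The size of $\mathcal U$ is exponential in $d$, and the constants have not been optimized.

## V. Convergence Analysis of Algorithm 2

In this section the game is $t$-regular. Put $\|x\|_m^2=\frac1m\sum_i\|x_i\|^2$. By (R1), for each $\lambda$ there is a unique profile $x(\lambda)$ with $x_i(\lambda)=X_i(\bar x(\lambda),\lambda)$ for all $i$, and $x(\lambda^*)=x^*$. Define
$$\psi(\lambda)=h-G\bar x(\lambda),\qquad E(\lambda)=\langle\psi(\lambda)-\psi(\lambda^*),\lambda-\lambda^*\rangle .$$
Adding the variational inequalities for $x(\lambda)$ and $x^*$ gives
$$E(\lambda)\ge\mu\|x(\lambda)-x^*\|_m^2\ge\frac\mu{\|G\|^2}\|\psi(\lambda)-\psi(\lambda^*)\|^2. \tag{14}$$
In particular, $\|x(\lambda)-x^*\|_m\le L\|\lambda-\lambda^*\|$. Let $\lambda_\circ$ denote the part of $\lambda$ outside $A^*$.

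**Lemma 4.** *For $\lambda\in[0,L]^n$, we have $\|\lambda-\lambda^*\|^2\le C(E(\lambda)+\|\lambda_\circ\|^2)$.*

*Proof.* Write $\lambda=\lambda^*+\rho w+\lambda_\circ$, where $w\in\mathbb R^{A^*}$ is a unit vector and $0\le\rho\le L\sqrt n$. By (R2), $\|G^\top w\|\ge c$. By (R3) at $(\bar x^*,\lambda^*)$, at least $\kappa m$ flexible players therefore have $\|V_i^\top G^\top w\|\ge c$.

Fix one of them, and put $P=-G_{A^*}V_i$ and $c_1=\mu/\|G\|^2$. Differentiating (3) gives $v^\top Pv\ge c_1\|Pv\|^2$ for all $v$. This is equivalent to $\|I-2c_1P\|\le1$, so it also holds for $P^\top$. Hence $w^\top Pw\ge c_1\|P^\top w\|^2\ge c$.

By (3), the function
$$\chi(\varrho)=-\langle X_i(\bar x^*,\lambda^*+\varrho w)-x_i^*,G^\top w\rangle$$
is nondecreasing. It vanishes at $0$, its derivative there is $w^\top Pw\ge c$, and its derivative is $C$-Lipschitz on $[0,r)$. Since $\rho$ is bounded, $\chi(\rho)\ge c\rho$. By (2),
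$$c\rho\le\|X_i(\bar x^*,\lambda^*+\rho w)-x_i^*\|\le\|x_i(\lambda)-x_i^*\|+C\|\bar x(\lambda)-\bar x^*\|+C\|\lambda_\circ\| .$$
Square this inequality, average over these players, and apply (14). ∎

**Lemma 5.** *For $\lambda\in[0,L]^n$, the point $\lambda^+=\Pi_{[0,L]^n}[\lambda-\alpha_\lambda\psi(\lambda)]$ satisfies $\|\lambda^+-\lambda^*\|\le(1-c)\|\lambda-\lambda^*\|$.*

*Proof.* The projection inequality gives
$$\|\lambda^+-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-\|\lambda^+-\lambda\|^2-2\alpha_\lambda\langle\psi(\lambda),\lambda^+-\lambda^*\rangle .$$
The inner product equals
$$E(\lambda)+\langle\psi(\lambda)-\psi(\lambda^*),\lambda^+-\lambda\rangle+\langle\psi(\lambda^*),\lambda^+-\lambda^*\rangle .$$
By Young's inequality and (14), $2\alpha_\lambda$ times the middle term is at least $-\frac12\|\lambda^+-\lambda\|^2-\alpha_\lambda E(\lambda)$. By (R2), the last term is at least $r\|\lambda^+_\circ\|_1$. Thus
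$$\|\lambda^+-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-\tfrac12\|\lambda^+-\lambda\|^2-\alpha_\lambda E(\lambda)-2\alpha_\lambda r\|\lambda_\circ^+\|_1 .$$
Since $\|\lambda_\circ\|^2\le2\|\lambda^+-\lambda\|^2+2L\|\lambda_\circ^+\|_1$, Lemma 4 shows that the subtracted terms total at least $c\|\lambda-\lambda^*\|^2$. ∎

**Theorem 3.** *Suppose that (4) holds and the game is $t$-regular. Then every run of Algorithm 2 reaches Stage 3 and converges to a GNE $x^\infty$ of (1) with $\bar x^\infty=\hat\sigma$. For all $i$ and $k$,*
$$\|x_i^k-x_i^\infty\|\le C\eta\sqrt{k+1}\,q^k,\qquad \|x_i^\infty-x_i^*\|\le\frac{C\ln^2(m/\delta)}{\epsilon\sqrt m}.$$

*Proof.* The map in (R1) is $\sqrt2L$-Lipschitz. Hence the noiseless update in Stage 1a) is a contraction in $\|\cdot\|_m$ with factor $(1-\mu^2/(2L^2))^{1/2}$ and fixed point $x(\lambda)$. The noise perturbs each update by at most $C\eta$. For large $C_N$, step b) therefore has $\|\sigma-\bar x(\lambda)\|\le C\eta$.

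So step b) is the update of Lemma 5 with an error of at most $C\eta$. For large $C_N$, the last two multipliers are within $C\eta$ of $\lambda^*$. By (14), the final $\sigma$ is within $C\eta$ of $\bar x^*$.

By (R2), Stage 2 finds $A=A^*$. The affine set in Stage 2a) contains $\bar x^*$, so
$$\|\hat\sigma-\bar x^*\|+\|\hat\lambda-\lambda^*\|\le C\eta. \tag{15}$$
The constraints outside $A^*$ therefore remain slack at $\hat\sigma$. By (2), $\|\frac1m\sum_if_i(0)-\hat\sigma\|\le C\eta$ with $C$ independent of $M$, so the first test in Stage 2c) is passed for large $M$. By (R3), the other outputs are at least $t/m+\kappa-\eta$, so those tests are passed too.

Passing the tests implies Assumption 2, by Lemma 6 below. Theorem 1 then gives convergence at the stated rate to a profile with $\bar x^\infty=\hat\sigma$ and $x_i^\infty=X_i(\hat\sigma,\lambda_i)$. Here $\lambda_i=\hat\lambda+\xi_i(y^*)$ for flexible players, and $\lambda_i=\hat\lambda$ for the others.

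Each $\lambda_i$ is supported on $A$, and it is nonnegative because $\|\xi_i(y^*)\|\le C\eta<r$. Since $G_A\hat\sigma=h_A$ and $G\hat\sigma\le h$, Lemma 1 shows that $x^\infty$ is a GNE. Finally, (2) and (15) give $\|x_i^\infty-x_i^*\|\le C\eta$. ∎

## VI. Privacy Analysis of Algorithm 2

Regularity is not assumed in this section.

**Lemma 6.** *On every run that reaches Stage 3, the maps $f_i$ are admissible and satisfy Assumption 2.*

*Proof.* Admissibility follows from Definition 1 and (2). Each entry of an output in Stage 2c) has error at most $\eta$, which gives the first part of Assumption 2.

Since $\eta\le\kappa/4$, each $u\in\mathcal U$ has at least $t+\kappa m/2$ players with $\|V_i^\top u\|\ge\kappa$. By the net property, every unit vector $u$ has that many players with $\|V_i^\top u\|\ge3\kappa/4$. If $H_0$ omits at most $t+1$ players and $\kappa m\ge18$, then
$$\sum_{i\in H_0}\|V_i^\top u\|^2\ge\Big(\frac{\kappa m}2-1\Big)\frac{9\kappa^2}{16}\ge\gamma m .\qquad∎$$

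**Theorem 4.** *Under (4), Algorithm 2 is $(\epsilon,\delta)$-DP against every allowed coalition, over the infinite horizon, on the class of all games satisfying Assumption 1.*

*Proof.* Fix two games adjacent at $i\notin T$. In Stages 1 and 2, each player's input depends only on its own type and the earlier outputs. Given those outputs, only the input of player $i$ differs between the games. After an early stop, we pad these stages with calls on zero inputs. The sum in (5) is at most
$$\frac{4N(N+1)+4+|\mathcal U|}{m^2s^2}\le\frac{C\epsilon^2}{C_s^2\,\ell},$$
with $C$ independent of $C_s$. So (5) holds for large $C_s$.

These stages draw at most $Cm\ln^2m$ Gaussian entries, and each is clipped with probability at most $2(\delta/m)^{9/2}$. By Lemma 3, the laws of their reduced view $o$ satisfy $\mathbb P_1\preceq_{\epsilon/3,\,5\delta/m}\mathbb P_1'$.

Fix an event $\mathcal S$ of the whole reduced view. Let $\varphi(o)$ and $\varphi'(o)$ be its probabilities when the algorithm is continued from $o$ in the two games. For every $o$ that can occur in the first game,
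$$\varphi(o)\le\min\{1,e^{2\epsilon/3}\varphi'(o)\}+6\delta/m .$$
This is trivial if the algorithm stops, and otherwise it follows from Lemma 6 and Theorem 2. The minimum takes values in $[0,1]$, so the relation between $\mathbb P_1$ and $\mathbb P_1'$ applies to its expectation. Hence
$$\mathbb P(\mathcal S)\le e^\epsilon\,\mathbb P'(\mathcal S)+11\delta/m\le e^\epsilon\,\mathbb P'(\mathcal S)+\delta .$$
Lemma 2 extends this to the full view. ∎

## VII. Limits of Exact Private GNE Seeking

We now allow arbitrary algorithms, including those with a trusted coordinator. An algorithm is *exact* on a game if, almost surely, the players' limiting decisions form a GNE $x$ and each player's limiting estimate of the aggregate equals $\bar x$. Tracking $\bar x$ is also part of the design in [1], [3].

A game is *quadratic* if $F_i(x,\sigma)=Q_ix+\Xi_i\sigma+p_i$ with $Q_i+Q_i^\top\succ0$. For $A\subseteq[n]$, let $\mathcal N_A$ be the set of profiles in which every $x_i$ is interior to $\Omega_i$ and all constraints outside $A$ are slack. Define
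$$\nu_A=\min_{u\ne0}\#\{i:u^\top Q_i^{-1}G_A^\top\ne0\},\qquad \nu_\emptyset=0 .$$
For interior responses, $V_i=-Q_i^{-1}G_A^\top$. So $\nu_A$ is the count in (R3) without the margin $\kappa$. It plays the role that the minimum distance of a linear code plays in secret sharing [19].

**Theorem 5.** *Let $m\ge2$. Suppose that an algorithm is exact, with output in $\mathcal N_A$, on a quadratic game and on all games obtained from it by a sufficiently small change of one $p_i$. Then, for every $\epsilon$ and every $\delta<1$, it fails to be $(\epsilon,\delta)$-DP:*

1. *against some coalition of size $t$, if $\max\{1,\nu_A\}\le t<m$;*
2. *against any single player, if its output is always variational;*
3. *against the eavesdropper, if $\operatorname{rank}G_A<d$, the players have independent randomness, and they interact only through observed messages.*

*Proof.* In each case we find adjacent games that the view distinguishes with certainty. At a GNE in $\mathcal N_A$, the optimality conditions give
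$$Q_jx_j+\Xi_j\bar x+p_j\in\operatorname{range}G_A^\top\quad\text{for all }j. \tag{16}$$

1\) Let $u$ attain $\nu_A$, and let $T$ be a set of $t$ players containing all those counted in $\nu_A$. The coalition can evaluate
$$u^\top\Big(m\bar x-\sum_{j\in T}x_j\Big)+\sum_{j\notin T}u^\top Q_j^{-1}(\Xi_j\bar x+p_j),$$
with the coefficients of the original game. By (16), this equals $0$ in that game. If $p_i$ is replaced by $p_i+\varsigma u$ for some $i\notin T$ and small $\varsigma\neq0$, it equals $-\varsigma u^\top Q_i^{-1}u\ne0$.

2\) Player $j$ knows the common vector $G^\top\lambda=-F_j(x_j,\bar x)$. It can therefore evaluate $m\bar x+\sum_lQ_l^{-1}(\Xi_l\bar x+p_l+G^\top\lambda)$ with the original coefficients. This vanishes in the original game, and it is nonzero after a small change of any other player's $p_i$.

3\) Draw $p_i$ uniformly from two nearby values whose difference is outside $\operatorname{range}G_A^\top$. Given finitely many messages, the players' pairs of type and randomness remain independent. This is the rectangle property of protocols [20]. By martingale convergence, it also holds given the whole transcript.

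The estimates of two players are thus conditionally independent and equal, so $\bar x$ is determined by the transcript. The $x_j$ are conditionally independent with a constant sum, so they are determined too. Now (16) identifies $p_i$. ∎

The next theorem concerns the scalar games with $\Omega_i=[-1,1]$, $J_i=\frac12(x_i-z_i)^2$, $z_i\in\{\frac12,\frac34\}$, and the constraint $\bar x\le0$. They have $\lambda^*=\bar z$ and $x_i^*=z_i-\bar z$. They are $t$-regular with $\mu=L=1$, $r=\frac18$ and any $\kappa\le1-t/m$.

**Theorem 6.** *Let $0<\epsilon\le1$, $\delta\le\epsilon/30$, $k=\lceil1/\epsilon\rceil$, $m\ge k^2$ and $1\le t\le m-k$. Suppose that an algorithm is exact on these games and $(\epsilon,\delta)$-DP against every coalition of size $t$. If $\mathbb E(x_i-x_i^*)^2\le\Delta^2$ for all players in all these games, then*
$$\Delta\ge\frac tm\cdot\frac1{62\,\epsilon\sqrt m}.$$

*Proof.* The constraint is active at every GNE, since otherwise every player would choose $z_i>0$. So the errors $e_i=x_i-x_i^*$ sum to zero.

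Let game 0 have all $z_i=\frac12$, and let game 1 raise the first $k$ values to $\frac34$. For $j>k$, the value $x_j^*$ is $0$ in game 0 and $-k/(4m)$ in game 1.

Let $T$ be a uniformly random $t$-subset of $\{k+1,\dots,m\}$. Let $\pi_1$ and $\pi_2$ be the probabilities that it contains a given index and a given pair, so that $0\le\pi_2\le\pi_1\le1$. Then
$$\mathbb E_T\Big(\sum_{j\in T}e_j\Big)^2=(\pi_1-\pi_2)\sum_{j>k}e_j^2+\pi_2\Big(\sum_{j\le k}e_j\Big)^2 .$$
In either game, the expectation of this quantity is at most $(m+k^2)\Delta^2\le2m\Delta^2$. Hence, for some fixed $T$, the second moments of $\sum_{j\in T}e_j$ in the two games sum to at most $4m\Delta^2$.

For the event $\mathcal S=\{\sum_{j\in T}x_j>-tk/(8m)\}$, Markov's inequality gives
$$\mathbb P_0(\mathcal S^c)+\mathbb P_1(\mathcal S)\le\frac{256\,m^3\Delta^2}{t^2k^2}.$$
Applying DP $k$ times and using $k\epsilon\le2$ gives
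$$\mathbb P_0(\mathcal S)\le e^2\,\mathbb P_1(\mathcal S)+ke^2\delta\le e^2\,\mathbb P_1(\mathcal S)+\tfrac12 .$$
So $\mathbb P_0(\mathcal S^c)+\mathbb P_1(\mathcal S)\ge1/(2e^2)$. Since $\sqrt{512}\,e<62$, the bound follows. ∎

**Remark 4.** Pure DP is also obstructed. Suppose that an algorithm is $(\epsilon,0)$-DP against player 1 on all games satisfying Assumption 1. Changing the other players one at a time shows that the view of player 1 has the same null sets in all games in which its own type is the same. The algorithm therefore cannot be exact on two such games whose sets of possible aggregates are disjoint.

## VIII. Application to Nash–Cournot Games

Consider $m$ firms that supply $d$ markets and communicate over the complete graph, with costs
$$J_i(x_i,\bar x)=\tfrac12x_i^\top(Q_i-\Xi/m)x_i+x_i^\top\Xi\bar x+p_i^\top x_i .$$
Here $\Xi\succeq0$ is a fixed symmetric matrix, so $F_i(x,\sigma)=Q_ix+\Xi\sigma+p_i$. The $Q_i$ are independent copies of a random symmetric matrix $Q$ whose spectrum lies in a fixed compact subset of $(0,\infty)$.

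Assume that, for all large $m$, (R2) holds with fixed $A^*,r,L$, and every $x_i^*$ lies at least a fixed positive distance from the boundary of $\Omega_i$. For example, this holds with $x^*=0$ when $\Omega_i$ is the unit ball, $p_i=-G^\top\lambda^*$, the rows of $G_{A^*}$ are independent, and $h$ is zero on $A^*$ and positive elsewhere. Define
$$\omega=\inf_{u\ne0}\mathbb P\big(G_{A^*}Q^{-1}u\ne0\big),$$
with $\omega=0$ if $A^*=\emptyset$.

**Corollary 1.** *Fix $\epsilon\in(0,1]$, $\delta\in(0,\frac13]$ and $\beta\in(0,1)$, and let $t=\lfloor\beta m\rfloor$. Consider algorithms that are $(\epsilon,\delta)$-DP against all coalitions of size $t$ and exact in the sense of Theorem 5 with $A=A^*$. Almost surely, for all large $m$, such an algorithm exists if $\beta<\omega$, and none exists if $\beta>\omega$. If $A^*\ne\emptyset$ and $Q$ has a density on the symmetric matrices, then $\omega=1$.*

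*Proof.* Assumption 1 and (R1) hold with constants independent of $m$, because $\Xi\succeq0$. After decreasing $r$ and increasing $L$, all responses considered in (R3) are interior. So all players are flexible, with $V_i=-Q_i^{-1}G_{A^*}^\top$.

Let $\beta<\beta'<\omega$. Each unit vector $u$ has some $\kappa_u>0$ with $\mathbb P(\|V_1^\top u\|\ge2\kappa_u)>\beta'$. Finitely many of the balls with center $u$ and radius $\kappa_u/L$ cover the sphere. The strong law of large numbers at their centers gives (R3) for all large $m$, with $\kappa$ the minimum of $\beta'-\beta$ and these finitely many $\kappa_u$.

The pair $(x^*,\lambda^*)$ solves a nonsingular linear system, so regularity persists under a small change of one $p_i$ after relaxing $r$ and $L$. Theorems 3 and 4 now apply. The output lies in $\mathcal N_{A^*}$ because $\eta\to0$.

If $\beta>\omega$, the strong law for a single suitable $u$ gives $\nu_{A^*}\le t$ for all large $m$, and Theorem 5 applies.

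Finally, let $v^\top$ be a row of $G_{A^*}$ and let $u\ne0$. The linear functional $P\mapsto v^\top Pu$ is positive at the symmetric matrix $vu^\top+uv^\top$. Hence $v^\top Q^{-1}u$ is a nonzero rational function of $Q$, and it vanishes only on a null set. ∎

## IX. Conclusions

In large regular aggregative games with pairwise keys, exact GNE seeking is compatible with $(\epsilon,\delta)$-differential privacy under arbitrary replacement of a player. The multipliers of the active constraints absorb the privacy noise, and the limit lies within order $1/(\epsilon\sqrt m)$ of the variational GNE, up to logarithms. For interior equilibria of large random quadratic games, the tolerable fraction of colluders is determined by the directions in which players respond to those multipliers. The sharp threshold for nonquadratic games, and the optimal distance from the variational GNE when $t=o(m)$, remain open.
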